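# Existence of the Maximum Likelihood Estimator for Bi-degree Distributions of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sadeghi and Rinaldo gave a criterion for the existence of the maximum likelihood estimator (MLE) in the 1K network model, whose sufficient statistic is the degree distribution. They left the same problem open for the 2K model, which is based on the bi-degree distribution. We prove that, in the 2K model on $n$ nodes, positivity of all bi-degree counts is necessary and sufficient for existence whenever the sample includes an explicit list of $O(\log n)$ graphs. We deduce that the least number of observations for which the MLE can exist is $(\frac14+o(1))\log^2 n$, against two in the 1K model. For unrestricted samples, we show that deciding existence is NP-complete. We also correct the 1K criterion for odd $n$.

## 1 Introduction and background

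**Introduction.** In an exponential random graph model, the existence of the MLE is governed by the faces of the *model polytope*, the convex hull of the possible sufficient statistics. See [2, 12] for the general theory and [13] for the beta model. The main theorem of Sadeghi and Rinaldo [14, Theorem 1] treats the 1K model. For the 2K model, they noted that a zero count prevents existence, and posed the problem of finding the polytope and a necessary and sufficient condition.

The closest later work is by Czabarka et al. [4]. They showed that the largest fraction of non-zero bi-degree counts in one graph lies asymptotically between $1/2$ and $13/24$. Onn [9] studied the vertices of the 1K polytope and optimization over it. Dusollier et al. [6] described polytopes of bi-degree counts for chemical graphs of maximum degree at most three. Bannister, Devanny and Eppstein [1] proved hardness of sampling and of computing normalizing constants in other network models. None of these papers gives a sufficient condition for existence in the 2K model.

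**Contributions.** We extend the existence theory from the 1K model to the 2K model in three steps.

1. For samples that include an explicit list of $O(\log n)$ graphs, the MLE exists if and only if no count is zero (Theorem 1).
2. The smallest sample for which the MLE exists has size $(\frac14+o(1))\log^2n$ (Theorem 2). This sharpens the known fact that one observation never suffices [4, 14].
3. For general samples, deciding existence is NP-complete, even if no count is zero (Theorem 3). Thus no criterion for all samples can be checked in polynomial time unless P = NP. Unconditionally, the polytope has $2^{\Omega(\sqrt n)}$ facets (Proposition 2).

**Basic definitions and concepts.** Let $\mathcal G_n$ be the set of simple graphs on $n$ labelled nodes, and $\mathcal G_n^-$ the subset without isolated nodes. We write $n_k(g)$ for the number of nodes of degree $k$. An edge has *type* $(k,l)$ if its ends have degrees $k$ and $l$, and $n_{kl}(g)=n_{lk}(g)$ counts such edges. A *leaf* is a node of degree one. Bars denote averages over a sample $g_1,\dots,g_m$, and logarithms are natural. On $\mathcal G_n^-$, counting edge ends gives, as in [14],

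$$k\,n_k=n_{kk}+\sum_{l=1}^{n-1}n_{kl},\qquad \sum_{k\le l}\Big(\frac1k+\frac1l\Big)n_{kl}=n.\tag{1}$$

A *linear statistic* is a function $\sum_k c_kn_k$ on $\mathcal G_n$ in the 1K model, and a function $\sum_{k\le l}c_{kl}n_{kl}$ on $\mathcal G_n^-$ in the 2K model. In both models the constants and the $n_k$ are linear statistics.

The MLE exists exactly when the average sufficient statistic is in the relative interior of the model polytope [2]. We use the following equivalent form.

> **(E)** The MLE exists if and only if every non-negative linear statistic that vanishes at all observations is identically zero.

**Structure of the paper.** Section 2 revisits the 1K model. Section 3 treats existence, sample size, the polytope and computational complexity for the 2K model.

## 2 The 1K model

**Existence of the maximum likelihood estimator.** Here $P(g)\propto\exp\{\sum_k\alpha_kn_k(g)\}$ on $\mathcal G_n$. We use two facts from [14, Lemmas 1 and 2], for $0\le k,l<n$. A $k$-regular graph exists when $kn$ is even. When $n$ and $k$ are odd and $l$ is even, some graph has $n-1$ nodes of degree $k$ and one of degree $l$. Put $n_{\rm ev}=\sum_{k\text{ even}}n_k$.

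**Proposition 1.** *For $n\ge2$, the MLE of the 1K model exists if and only if $\bar n_k>0$ for $0\le k\le n-1$ and, when $n$ is odd, $\bar n_{\rm ev}>1$.*

*Proof.* The statistics $n_k$, and $n_{\rm ev}-1$ for odd $n$, are non-negative and not identically zero. Necessity follows from (E).

Conversely, let $c=\sum c_kn_k\ge0$ vanish on the sample, and suppose $\mu=\min_kc_k<0$. By the first fact, $n$ is odd and the minimum occurs at an odd $k$. By the second, $c_l\ge-(n-1)\mu$ for all even $l$. Hence $c\ge-n\mu(n_{\rm ev}-1)$, which is positive at some observation, a contradiction. So all $c_k\ge0$, and positivity of the $\bar n_k$ gives $c=0$. ∎

**Example 1.** For odd $n$, [14, Theorem 1] requires $\bar n_k<n-1$ for each odd $k$ in place of $\bar n_{\rm ev}>1$. This is not sufficient. Take $n=5$ and three graphs with degrees $(1,1,1,1,0)$, $(1,1,1,1,2)$ and $(3,3,3,3,4)$. The conditions in [14] hold, but $\bar n_{\rm ev}=1$.

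Two observations can suffice in the 1K model: take the empty graph and a graph having all degrees $1,\dots,n-1$ [14, Proposition 3].

## 3 The 2K model

**The exponential family form.** The model of [14] is

$$P(g)=\exp\Big\{\sum_{1\le k\le l\le n-1}\alpha_{kl}\Big(\frac1k+\frac1l\Big)n_{kl}(g)-\psi(\alpha)\Big\},\qquad g\in\mathcal G_n^-,$$

with $\alpha_{n-1,n-1}=0$. The scaling of the counts has no effect on (E). We assume $n\ge5$.

**Existence of the maximum likelihood estimator.** We need two families of graphs.

For $1\le a\le b$, the graph $H_{ab}$ consists of an edge $vw$, $a-1$ common neighbours of $v$ and $w$, and $b-a$ further leaves attached to $w$. It has $b+1$ nodes, and $v,w$ have degrees $a,b$.

For $b\ge0$ and $t\ge1$, the graph $X(b,t)$ has *hubs* $v_1,\dots,v_t$ and nodes $w_1,\dots,w_{b+t}$, with $v_a$ joined to $w_1,\dots,w_{b+a}$. Each hub also carries a pendant leaf and a pendant path of two edges. This graph has $b+5t$ nodes, and its hubs have degrees $b+3,\dots,b+t+2$.

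Set $b_0=0$, $t_i=\lfloor(n-2-b_i)/15\rfloor$ and $b_{i+1}=b_i+t_i$. The list $\mathcal L_n\subseteq\mathcal G_n^-$ consists of the following graphs.

- **(L1)** The cycle $C_n$, the disjoint union $K_2\cup C_{n-2}$, and the path on $n$ nodes.
- **(L2)** For each $i$ with $t_i\ge1$, the disjoint union of $X(b_i,t_i)$, two copies of $X(0,t_i)$, and a path on the remaining $n-b_i-15t_i\ge2$ nodes.
- **(L3)** For $\max(3,n-13)\le k\le n-1$, two graphs. The first is the star $K_{1,k}$ with one edge subdivided $n-1-k$ times. The second is obtained from it by joining the leaves of two of the other edges.

While $t_i\ge1$, the quantity $n-2-b_i$ is multiplied by at most $29/30$ at each step. Hence $|\mathcal L_n|=O(\log n)$. The recursion stops with $b_i\ge n-16$, so every degree from $3$ to $n-14$ is the degree of a hub in (L2). In particular, $\mathcal L_n$ contains edges of all types $(1,k)$.

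**Lemma 1.** *If $c=\sum c_{kl}n_{kl}$ is non-negative on $\mathcal G_n^-$ and vanishes on $\mathcal L_n$, then every $c_{kl}\ge0$.*

*Proof.* From (L1) we get $c_{22}=c_{11}=c_{12}=0$. Evaluating $c$ at the disjoint union of $K_{1,k}$ and a path gives $c_{1k}\ge0$ for $k\le n-3$.

Consider a graph in (L2). Its degrees are at most $n-3$. An edge that has no leaf end and is not of type $(2,2)$ joins a hub $v$, of degree $l$ say, to a node of degree $k\in[2,t_i+2]$. A copy of $X(0,t_i)$ not containing $v$ has a node $v'$ of degree $k$ adjacent to a leaf $x'$. Let $x$ be a leaf adjacent to $v$. Replacing $vx,v'x'$ by $vv',xx'$ preserves all degrees, so

$$0\le c_{kl}+c_{11}-c_{1k}-c_{1l}.$$

Thus $c_{kl}\ge0$. Every edge of the graph therefore has a non-negative coefficient, and these coefficients sum to zero. Looking at the pendant edges and paths gives $c_{1l}=c_{2l}=0$ for $3\le l\le n-14$.

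For each remaining $k\ge3$, (L3) gives $ac_{1k}+(k-a)c_{2k}=0$ for two different values of $a$. So $c_{1k}=c_{2k}=0$ for all $k$.

Finally, let $3\le k\le l\le n-1$. In $H_{kl}$, subdivide an edge at a common neighbour $n-l-1$ times. Every edge except $vw$ has an end of degree at most two. The value of $c$ at this graph is $c_{kl}$, which is therefore non-negative. ∎

**Theorem 1.** *For $n\ge5$, the 2K polytope has dimension $\binom n2-1$. If the MLE exists, then $\bar n_{kl}>0$ for all $1\le k\le l\le n-1$. For every sample that includes $\mathcal L_n$, this condition is also sufficient.*

*Proof.* If $c$ vanishes on $\mathcal G_n^-$, Lemma 1 applied to $c$ and $-c$ shows that all its coefficients are zero. So the $\binom n2$ counts are linearly independent, and (1) gives the dimension. In particular, no $n_{kl}$ is identically zero, and necessity follows from (E).

Suppose the sample includes $\mathcal L_n$ and has positive counts. A non-negative $c$ that vanishes on it has non-negative coefficients and satisfies $\sum c_{kl}\bar n_{kl}=0$. Hence $c=0$. ∎

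**Asymptotics.** Let $m(n)$ be the least size of a sample for which the MLE exists. All graphs in $\mathcal G_n^-$ have positive probability, and by (E) adding observations preserves existence. So, under any parameter, the MLE from $m$ iid observations exists with positive probability exactly when $m\ge m(n)$.

A set of graphs *covers* a type if one of its members has an edge of that type. By Theorem 1, $m(n)$ is within $O(\log n)$ of the number of graphs needed to cover all types. In the next three lemmas, $n$ is large and $L=\log n$.

**Lemma 2.** *Covering all types requires at least $\frac14L^2-O(L\log L)$ graphs.*

*Proof.* Put $s=\lfloor\sqrt n/L^3\rfloor$. Give weight $1/(kj)$ to the type $(k,n-j)$ when $1\le k\le s$ and $\sqrt n\le j\le n/2$, and weight zero to all other types. The total weight is $\frac14L^2-O(L\log L)$. It suffices to show that one graph covers weight at most $1+O(1/L)$.

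Let $U$ be its set of nodes of degree at most $s$. We may assume $U\ne\emptyset$.

First consider the weighted types with $j\le(1-1/L)|U|$. A node of degree $n-j$ has only $j-1$ non-neighbours, so it has more than $|U|/L$ neighbours in $U$. At most $s|U|$ edges meet $U$, so at most $sL$ such values of $j$ occur. Their types have total weight at most

$$sL\cdot\frac1{\sqrt n}\sum_{k\le s}\frac1k\le\frac1L.$$

For every other covered type of positive weight, choose an edge of that type and charge the weight to its end in $U$. A node of degree $k$ receives at most $k$ charges, each at most $1/(k(1-1/L)|U|)$. The charges sum to at most $1/(1-1/L)$. ∎

For the upper bound, define a *pattern* to be a graph on at most $n-2$ nodes with labels $\lambda(v)\in\{1,\dots,n-1\}$, in which each node $v$ has at most $\lambda(v)$ neighbours and at most $n-1-\lambda(v)$ non-neighbours.

**Lemma 3.** *Every pattern is a subgraph of a graph in $\mathcal G_n^-$ in which each pattern node has degree equal to its label.*

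*Proof.* If the pattern has $h$ nodes, add a clique on $n-h\ge2$ nodes. Join each pattern node $v$ to $\lambda(v)-\deg(v)$ nodes of the clique. The two conditions say that this number lies in $[0,n-h]$. ∎

The last step of the next proof stacks blocks at different scales, in the manner of Tyshkevich's composition of split graphs [15].

**Lemma 4.** *All types can be covered by $\frac14L^2+O(L^{3/2})$ graphs in $\mathcal G_n^-$.*

*Proof.* The list $\mathcal L_n$ covers the types $(1,k)$. By Lemma 3, it suffices to realize each other type as the pair of labels on an edge of a pattern.

*Step 1: types with $k+l\ge n$.* Choose two residues modulo 3, possibly equal. For each of them, take a separate set of nodes labelled by the integers in $[2,n-1]$ with that residue. Join two nodes when their labels sum to at least $n$.

A node labelled $k$ has at most $2\lceil k/3\rceil\le k$ neighbours. With $x=n-1-k$, it has at most $2\lceil(x-1)/3\rceil\le x$ non-neighbours. We obtain six patterns, which cover all these types.

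The *remaining* types satisfy $2\le k\le l$ and $k<j$, where $j=n-l$. We use the following operation. To *serve* $t$ hubs with label $k$ at capacity $c$, split them into $\lceil t/c\rceil$ groups of size at most $c$. For each group, add a *server* labelled $k$ and join it to the group.

*Step 2: a rough bound.* Let $J\ge1$ and let $U$ be a set of positive integers. We claim that $O(1+\sum_{k\in U}1/k)$ patterns cover the remaining types with $k\in U$ and $J\le j<2J$.

If $J<16$, there are $O(1)$ such types, and a single edge is a pattern. So assume $16\le J\le n$. We may also assume $k<2J$ and $k\le n-J$ for all $k\in U$.

Split the relevant values of $l$ into $O(1)$ sets of size at most $J/8$. For one such set, of size $t$, take one hub with each label. Assign to $k\in U$ the cost $\lceil t/k\rceil\le J/8$. The total cost is at most $2J+\frac J8\sum_{k\in U}1/k$. Hence $U$ splits greedily into $O(1+\sum_{k\in U}1/k)$ parts of cost at most $J/2$.

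For each part, form one graph as follows: for every $k$ in the part, serve the hubs whose labels are at least $k$, with label $k$ at capacity $k$. No degree exceeds its label. There are at most $5J/8$ nodes and all labels are at most $n-J$, so this is a pattern. The claim follows.

*Step 3: cells and chains.* Put $M=\lceil\sqrt L\rceil$ and $\omega=L/(2M)$, and let $I_a=[e^{a\omega},e^{(a+1)\omega})$ for $0\le a<2M$. Note that $\sum_{k\in I_a}1/k\le\omega+1$.

For $a\le b$, the *cell* $(a,b)$ consists of the remaining types with $k\in I_a$ and $j\in I_b$. Step 2 covers any cell with $O(\omega^2)$ patterns. We apply it to the $O(M)$ cells with $b\le a+1$ or $b=2M-1$, using $O(L^{3/2})$ patterns in all.

To every other cell assign the interval $[a,b+1]$. An integer $x\in[0,2M-1]$ lies in at most $(x+1)(2M-x)\le(M+1)^2$ of these intervals. Greedy colouring by left endpoints divides the cells into at most $(M+1)^2$ *chains*, each with pairwise disjoint intervals. If $(a',b')$ precedes $(a,b)$ in a chain, then

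$$b'+2\le a\le b-2.$$

*Step 4: covering a chain.* Let $\varepsilon=1/(\omega+3)$ and $\nu=\lceil\omega/\log(1+\varepsilon)\rceil=\omega^2+O(\omega)$. For each $0\le i<\nu$ we build one graph by processing the cells of the chain in increasing order.

At the cell $(a,b)$, put $J=e^{b\omega}(1+\varepsilon)^i\in I_b$, and let $p$ be the number of hubs already present. Then do the following.

- Add a hub labelled $n-j$ for each integer $j\in I_b\cap[J,(1+\varepsilon)J)$, and join these hubs to one another.
- For each integer $k\in I_a$, serve the new hubs with label $k$ at capacity $k-p$.
- Join all new nodes to the $p$ earlier hubs.

The earlier hubs have distinct values of $j$ below $e^{(a-1)\omega}$. Hence $k-p\ge(1-e^{-\omega})k>0$. There are at most $\varepsilon J+1$ new hubs, and $J\ge e^{2\omega}$. So the number of new servers is at most

$$e^{(a+1)\omega}+\frac{(\varepsilon J+1)(\omega+1)}{1-e^{-\omega}}\le\big(1-2\varepsilon+O(e^{-\omega})\big)J\le(1-\varepsilon)J.$$

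We claim that at most $J-1$ servers are present after this cell. By induction the earlier servers number at most $e^{(b'+1)\omega}\le e^{-3\omega}J$, and $(1-\varepsilon+e^{-3\omega})J\le J-1$, as required.

In the finished graph, the only non-neighbours of a hub labelled $n-j$ are servers of its own or earlier cells. There are at most $J-1\le j-1$ of them. A server labelled $k$ has at most $(k-p)+p=k$ neighbours. The other two conditions also hold: the graph has at most $2ne^{-\omega}=o(n)$ nodes, hub labels exceed $n/2$, and server labels are below $n/2$.

Thus we have $\nu$ patterns, and they cover the chain. All chains together use at most $(M+1)^2\nu=\frac14L^2+O(L^{3/2})$ patterns. ∎

**Theorem 2.** *The least number of observations for which the MLE of the 2K model can exist satisfies*

$$\tfrac14\log^2n-O(\log n\log\log n)\le m(n)\le\tfrac14\log^2n+O(\log^{3/2}n).$$

*Proof.* The lower bound follows from Theorem 1 and Lemma 2. For the upper bound, apply Theorem 1 to $\mathcal L_n$ together with the graphs of Lemma 4. ∎

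**The model polytope.** Fix $R$ with $2R\le n-2$. For $1\le i\le R$, put $d_i=n-1-2i$ and $N_i=n_{d_i}$. We call these degrees, and the nodes having them, *special*. The next identity lets linear statistics express quadratic functions of the $N_i$.

**Lemma 5.** *Let $\phi_1,\dots,\phi_R$ be vectors in a Euclidean space. Put $\phi(v)=\phi_i$ if $v$ has degree $d_i$, and $\phi(v)=0$ if $v$ is not special. Summing over unordered pairs of distinct nodes, define*

$$T=2\sum_{v\sim w}\langle\phi(v),\phi(w)\rangle,\qquad D=\sum_{v\not\sim w}\|\phi(v)-\phi(w)\|^2.$$

*Then*

$$\Big\|\sum_iN_i\phi_i\Big\|^2+D=T+\sum_i(2i+1)\|\phi_i\|^2N_i.$$

*In particular, the left side is a linear statistic.*

*Proof.* Expand $\|\sum_v\phi(v)\|^2$ and $D$. The inner products over non-adjacent pairs cancel, and a node of degree $d_i$ has $2i$ non-neighbours. ∎

**Proposition 2.** *For $n\ge9$, every polytope that maps affinely onto the 2K polytope, including the 2K polytope itself, has at least $(3/2)^{\lfloor\sqrt n\rfloor-2}$ facets.*

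*Proof.* Take $R=\lfloor\sqrt n\rfloor-2$. Put $x_i=N_i-2i-1$, and let $D_i$ count the non-adjacent pairs with exactly one node of degree $d_i$. By Lemma 5, $\sum_i(x_i(x_i-1)+D_i)$ is a linear statistic. It is non-negative, so its zeros define a face.

Every graph on this face has $x\in\{0,1\}^R$ and $n_{d_id_j}=N_iN_j$ for $i\ne j$. So $xx^{\mathsf T}$ is an affine function of its counts.

Every $x\in\{0,1\}^R$ occurs. Indeed, take the disjoint union of a $2i$-regular graph on $2i+1+x_i$ nodes for each $i$, pad it with isolated nodes, and pass to the complement. There is room because $R^2+3R\le n$.

The face therefore maps onto $\operatorname{conv}\{xx^{\mathsf T}:x\in\{0,1\}^R\}$. Kaibel and Weltge [8] proved that every polytope mapping affinely onto this set has at least $(3/2)^R$ facets. The result follows, since the preimage of a face is a face, and a face has no more facets than the whole polytope. ∎

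**Complexity of deciding existence.** We reduce from 3-colourability, which is NP-complete [7]. From a graph $\Gamma$ we build a sample that spans a hyperplane, and this hyperplane supports the polytope exactly when $\Gamma$ is not 3-colourable.

The use of critical instances to prove hardness for facets comes from [10, 11]; see also [3]. The inequality $(\Phi-1)(\Phi-2)\ge0$ for integer $\Phi$ is the one underlying hypermetric inequalities [5].

**Lemma 6.** *From $\Gamma$ one can compute, in polynomial time, affine forms $f_1,\dots,f_s$ on $\mathbb F_3^r$ and points $\xi_1,\dots,\xi_s$ such that:*

1. *$f_e$ is the only one of the forms that vanishes at $\xi_e$;*
2. *some point makes all the forms non-zero if and only if $\Gamma$ is 3-colourable.*

*Proof.* Take variables $a,\sigma,p_0$, a variable $x_i$ for each node of $\Gamma$, and a variable $p_{ij}$ for each edge. The *base forms* are $\sigma+1$ and the entries of the triples

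$$(p_0+a-1,\;p_0-a+1,\;p_0+\sigma),\qquad(p_{ij}+a,\;p_{ij}-a,\;p_{ij}+\sigma+x_i-x_j).$$

When $\sigma=0$, they are all non-zero exactly when $a=1$, $p_0\ne0$, all $p_{ij}=0$, and $x$ is a proper colouring.

When $x=0$ and $\sigma\ne0$, each triple has the shape $(p+b,p-b,p+\sigma)$, and exactly two of its entries are equal. The exceptional entry is the first, second or third according as $b=-\sigma$, $\sigma$ or $0$. By choosing the triple's own variable $p$, we can make no entry vanish, or only the exceptional one. Consequently there is a point $\eta$ with $\sigma=1$ at which no base form vanishes. Also, each base form $f$ is the only vanishing base form at some point $\eta_f$: use $\sigma=-1$ for $f=\sigma+1$, and otherwise use $\sigma=1$ and a suitable $a$.

Add a variable $o_f$ for each base form. The final system consists of all the forms $f$, $f+o_f$, $f-o_f$, together with

$$f_*=\sigma-1+\sum_fo_f.$$

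They are all non-zero exactly when all $o_f=0$, all base forms are non-zero, and $\sigma=0$. This proves the second assertion.

For the first, set all unmentioned $o$-variables to zero. For $f_*$ use $\eta$. For $f\pm o_f$ use $\eta$ with $o_f=\mp f(\eta)$. For $f$ use $\eta_f$, choosing $o_f\in\{1,-1\}$ so that $f_*\ne0$. ∎

Discard unused variables and rename the others $x_1,\dots,x_r$. Regard the coefficients of the $f_e$ and the coordinates of the $\xi_e$ as integers in $\{0,1,2\}$. Put $R=r+s$ and, for $z=(x,y)\in\mathbb Z^r\times\mathbb Z^s$, define

$$\Phi_e(z)=f_e(x)+3y_e,\qquad q(z)=\sum_{e=1}^s(\Phi_e-1)(\Phi_e-2)-2.$$

If $\Gamma$ is not 3-colourable, some $\Phi_e$ is always divisible by 3, so $q\ge0$ on $\mathbb Z^R$. Otherwise $q(z^*)=-2$ at some $z^*$ with $x\in\{0,1,2\}^r$.

Let $X_e=\{\xi_e+3v:v\in\mathbb Z_{\ge0}^r,\ \sum_i v_i\le2\}$. For each $e$ and $x\in X_e$, there are exactly two points $(x,y)$ with $\Phi_e\in\{0,3\}$ and $\Phi_{e'}\in\{1,2\}$ for all $e'\ne e$. Let $\mathcal Z$ be the set of all these points. Then $q=0$ on $\mathcal Z$. The coordinates of these points, and of $z^*$, are at most $8R$ in absolute value.

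**Lemma 7.** *A real polynomial of degree at most two that vanishes on $\mathcal Z$ and has no monomial $y_ey_{e'}$ with $e\ne e'$ is a scalar multiple of $q$.*

*Proof.* In the coordinates $(x,\Phi)$, the polynomial can be written as

$$P(x)+\sum_e\big[\beta_e(\Phi_e-1)(\Phi_e-2)+\Phi_e\,\ell_e(x)\big],$$

where $\deg P\le2$ and each $\ell_e$ is affine. By taking finite differences, a polynomial in $x$ of degree at most two is determined by its values on $X_e$.

Comparing the two points above each $x\in X_e$ gives $\ell_e=0$ for every $e$. Then $P=-2\beta_e$ on $X_e$, and hence everywhere. So the $\beta_e$ have a common value $\beta$, and the polynomial is $\beta q$. ∎

We now turn $q$ into a linear statistic. Let $\phi_i\in\{0,1,2,3\}^s\setminus\{0\}$ list the coefficients of $z_i$ in $\Phi_1,\dots,\Phi_s$. Put $B=108R^3$ and $\tau_e=-\Phi_e(-B\mathbf 1)$, so that $3B-2\le\tau_e\le3RB$. Define the integers

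$$q_0=\sum_e(\tau_e+1)(\tau_e+2)-2,\qquad\kappa_i=\sum_e\phi_{ie}\big(2\tau_e+3-(2i+1)\phi_{ie}\big).$$

Then $q_0\ge B^2$ and $0<\kappa_i\le18R^2B$, so

$$q_0\ge6R\kappa_i\quad\text{for all }i.\tag{2}$$

Take $n=8Rq_0$. This number is even and polynomially bounded in $R$, and $2RB<n/2\le d_i\le n-3$.

Let $T,D$ be as in Lemma 5, and put $A=\sum_i\kappa_iN_i$. All three are non-negative. Expanding $q$ and applying Lemma 5 gives

$$Q:=T-A+q_0=q(N-B\mathbf 1)+D.\tag{3}$$

Write $u=n_{n-1}$, and define

$$W=\sum_{k=1}^{n-3}\Big(1+\frac1k\Big)n_{1k}+\frac{n-3/2}{n-3}\,n_{1,n-2},\qquad\Lambda=\frac{q_0}nW-\sum_i\frac{\kappa_i}{d_i}\,n_{1d_i},$$

$$S=T+(u-1)A+\frac{q_0}2(u-1)(u-2)-\Lambda.$$

Since $un_k=n_{k,n-1}$ for $k\le n-2$ and $u(u-1)=2n_{n-1,n-1}$, the function $S$ is a linear statistic. It equals $Q$ on graphs that have $u=0$ and no leaves. The other terms give $S$ enough zeros to span a hyperplane.

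**Lemma 8.** *If $\Gamma$ is not 3-colourable, then $S\ge0$ on $\mathcal G_n^-$.*

*Proof.* If $u\ge1$, every leaf is adjacent to a node of degree $n-1$. Then $\Lambda=0$, and the other terms of $S$ are non-negative.

Let $u=0$. Then $S=Q-\Lambda$, and $Q\ge D\ge0$ by (3), so we may assume that there is a leaf. Call a node *large* if it is special or has degree $n-2$. A large node has at most $2R$ non-neighbours.

*Case 1: there are at least two large nodes.* Every leaf misses one of two fixed large nodes, so there are at most $4R$ leaves. Thus $W\le8R$ and $\Lambda\le1$. If two nodes are special, a leaf misses one of them, and $Q\ge D\ge1$. Otherwise $Q\ge q_0-\max_i\kappa_i\ge1$. In both situations $S\ge0$.

*Case 2: there is at most one large node, and no special node.* Here $S=q_0(1-W/n)$. If there is no large node, then $W\le n$ by (1).

Otherwise let $v$ have degree $n-2$, and let $w$ be its non-neighbour. The node $w$ has a neighbour, which is also adjacent to $v$ and so has degree at least two. Hence at most $n-3$ leaves are adjacent to $v$. The only other possible leaf is $w$, whose edge contributes at most $3/2$ to $W$. Again $W\le n$.

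*Case 3: the only large node $v$ has degree $d_i$.* Let $t$ be the number of its neighbours that are not leaves. Then

$$S=\frac{q_0}n(n-W)-\frac{\kappa_it}{d_i}.$$

By (1), $n-W$ is the sum, over all non-leaf nodes, of the fraction of their neighbours that are not leaves. Each of the $t$ nodes is adjacent to $v$. It is adjacent to at most $2R$ leaves, since these leaves are non-neighbours of $v$. Therefore $n-W\ge t/(2R+1)\ge t/(3R)$. Now (2) and $d_i\ge n/2$ give $S\ge0$. ∎

For $z\in\mathbb Z^R$ with $\|z\|_\infty\le8R$, define $G_z$ through its complement. The complement is the disjoint union of a $2i$-regular graph on $B+z_i$ nodes for each $i$, and a clique on the remaining nodes. In $G_z$, these remaining nodes have degree $\sum_i(B+z_i)\in[2,n/2)$. Thus $G_z$ has no leaves and has $u=D=0$. Moreover,

$$N_i=B+z_i,\quad n_{d_id_j}=N_iN_j\ (i\ne j),\quad2n_{d_id_i}=N_i(N_i-2i-1),\quad S(G_z)=q(z).\tag{4}$$

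The sample $\mathcal S(\Gamma)$ consists of the following graphs.

- **(S1)** The star $K_{1,n-1}$. Also, for $1\le a\le b\le n-3$, pad $H_{ab}$ with isolated nodes to order $n-1$ and add a node adjacent to all others. Include the resulting graph if it has $T=0$.
- **(S2)** For each non-special $k\in[2,n-2]$, pad $K_{1,k-2}$ with isolated nodes to order $n-2$, and add two nodes adjacent to each other and to all others.
- **(S3)** The graphs $G_z$ for $z\in\mathcal Z$.
- **(S4)** For $1\le k\le n-3$, the disjoint union of $K_{1,k}$, one $K_{1,2}$ if $k$ is even, and a perfect matching on the remaining nodes. Also include $K_{1,n-2}$ with one edge subdivided once.

This sample can be constructed in polynomial time.

**Lemma 9.** *The linear statistics that vanish on $\mathcal S(\Gamma)$ are exactly the scalar multiples of $S$.*

*Proof.* We first check that $S$ vanishes on the sample. On (S1), $u=1$ and $T=\Lambda=0$. On (S2), $u=2$ and $T=A=\Lambda=0$. On (S3), use (4). On (S4), $u=T=0$, $W=n$ and $n_{1d_i}=d_iN_i$ for all $i$.

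Next, every linear statistic can be written as

$$c=c_0+\sum_{2\le k\le l\le n-2}c_{kl}n_{kl}+(u-1)\sum_{k=2}^{n-1}\gamma_kn_k+\sum_{k=1}^{n-2}\lambda_kn_{1k}.\tag{5}$$

Indeed, for $2\le k\le n-2$, the first identity in (1) expresses $(k-1)n_k$ as $(u-1)n_k$ plus counts whose indices are at most $n-2$. So $n_k$ and $n_{k,n-1}=un_k$ have the form (5). So does $n_{n-1,n-1}=(u-1)u/2$. The second identity in (1) then handles $n_{1,n-1}$.

Suppose $c$ vanishes on the sample. On (S1), the last two terms of (5) are zero, and the star gives $c_0=0$. Consider the graph built from $H_{k-1,l-1}$.

- If $k=2$, its only type in the first sum of (5) is $(2,l)$.
- If $k\ge3$, its types in that sum are $(k,l)$, $(3,k)$, $(3,l)$ and possibly $(2,l)$.

This graph is omitted from (S1) only when $(k,l)=(d_i,d_j)$ with $\langle\phi_i,\phi_j\rangle>0$. Taking the types in lexicographic order, we obtain $c_{kl}=0$ for all types other than these exceptional ones. Denote what remains of the first sum by $T'$.

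From (S2), taking $k=2$ and $k=3$ first, we get $2\gamma_{n-1}=-(n-2)\gamma_2$, and $\gamma_k=\gamma_2$ for all non-special $k\in[2,n-2]$. Hence

$$\sum_{k=2}^{n-1}\gamma_kn_k=-\frac{n\gamma_2}2(u-2)-\gamma_2n_1+\sum_i(\gamma_{d_i}-\gamma_2)N_i.$$

By (1), $(u-1)n_1=-n_{11}-\sum_{k\le n-2}n_{1k}$. Therefore, for suitable constants,

$$c=T'+(u-1)\sum_i\kappa_i'N_i+\frac{q_0'}2(u-1)(u-2)+\sum_{k=1}^{n-2}\lambda_k'n_{1k}.\tag{6}$$

By (4), $c(G_z)$ is given by a polynomial in $z$ of degree at most two. It has no monomial $y_ey_{e'}$ with $e\ne e'$, because the corresponding vectors $\phi_i$ are orthogonal. By (S3) and Lemma 7, this polynomial is $\beta q$ for some $\beta$.

Replace $c$ by $c-\beta S$, which also has the form (6). Its polynomial is zero. The quadratic terms give $T'=0$, and the lower terms then give $\kappa_i'=0$ and $q_0'=0$. Finally, (S4) gives $\lambda_1'=0$, then $\lambda_2'=0$, and then $\lambda_k'=0$ for all $k$. ∎

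**Theorem 3.** *Given graphs $g_1,\dots,g_m\in\mathcal G_n^-$, deciding whether the MLE of the 2K model exists is NP-complete. It remains NP-complete for samples in which every $\bar n_{kl}$ is positive.*

*Proof.* By Steinitz's theorem, an interior point of the convex hull of a set in $\mathbb R^d$ is interior to the convex hull of at most $2d$ points of the set. By Theorem 1, we may take $d=\binom n2-1$. A list of at most $2d$ graphs therefore certifies existence, and the certificate can be checked by linear programming. So the problem is in NP.

For hardness, use $\mathcal S(\Gamma)$ and note that $S(K_n)>0$.

If $\Gamma$ is not 3-colourable, then $S$ is non-negative by Lemma 8 and vanishes on the sample by Lemma 9. By (E), the MLE does not exist.

If $\Gamma$ is 3-colourable, then $S(G_{z^*})=-2$, so no non-zero multiple of $S$ is non-negative. By Lemma 9 and (E), the MLE exists.

Lastly, $S$ is positive at both $K_n$ and $C_n$, which have no edge type in common. So no $n_{kl}$ is a multiple of $S$. By Lemma 9, every $\bar n_{kl}$ is positive in $\mathcal S(\Gamma)$. ∎

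**Discussion.** Theorem 3 shows that the hypothesis on $\mathcal L_n$ in Theorem 1 cannot simply be dropped. It also shows that non-existence of the MLE has no general polynomially checkable certificate unless NP = coNP. Theorem 2 concerns existence with positive probability. The sample size needed for existence with high probability depends on the parameter and is not addressed here. The second-order term of $m(n)$ also remains open.
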